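# Branching processes driven by 1/f oscillations: exact avalanche exponents and a threshold for the crackling-noise relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuronal avalanches unfold on a background of brain rhythms, which occupy geometrically spaced frequency bands with an approximately $1/f$ spectrum. We study a critical binary branching process whose extinction rate is driven by an infinite ladder of such bands. The bands are independent, bounded and of finite coherence time. They change the rate by at most half its mean, and they give the logarithm of the expected activity a $1/f$ spectrum. For statistics averaged over the drive, we determine the avalanche exponents rigorously and without expanding in the amplitude. The duration exponent remains $\alpha=2$. The size exponent $\tau$ falls below $3/2$ and the exponent $\gamma$ of the mean size rises above $2$, and both are given by explicit variational formulas. The crackling-noise relation $\gamma=(\alpha-1)/(\tau-1)$ holds up to an explicit threshold and fails beyond it, although the process stays critical. With the typical size in place of the mean size, it always holds. Below a freezing threshold we also find the exponent with which the avalanche shape vanishes at its ends. For weak bands the shape is comparable to $[x(1-x)]^{\gamma-1}$, so it is not a parabola, even after averaging over durations.

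## I. Introduction

Electrode arrays placed on cortical tissue record bursts of activity separated by silence. These *neuronal avalanches* have durations $T$ and sizes $S$ that are distributed approximately as power laws [1]. They are summarised by three exponents,

$$
\mathbb P(T>t)\approx t^{1-\alpha},\qquad \mathbb P(S>s)\approx s^{1-\tau},\qquad \mathbb E[S\mid T=t]\approx t^{\gamma},\tag{1}
$$

and by the *avalanche shape*, which is the mean activity after a fraction $x$ of the duration has elapsed. The reference model is the critical *branching process*. It has $\alpha=2$, $\tau=3/2$, $\gamma=2$ and the parabolic shape $x(1-x)$ [2,3]. Since power laws can arise for many reasons, experiments also test the *crackling-noise relation*

$$
\gamma=\frac{\alpha-1}{\tau-1},\tag{2}
$$

and take its validity as evidence of criticality [4,5].

The cortex also oscillates, and Miller, Yu and Plenz observed that oscillations leave their mark on the avalanche shape [6]. Pausch, Garcia-Millan and Pruessner explained this with a branching process whose extinction rate varies sinusoidally [7]. Working to first order in the amplitude and with simulations, they found that the critical point does not move, and that the parabola reappears after averaging over durations. They asked whether other variations of the rate, in particular random ones, behave in the same way.

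As Ref. [7] recalls, the brain has many rhythms. Its bands are spaced roughly geometrically over four decades of frequency, and their joint spectrum is close to $1/f$ [8,9]. A single rhythm is fast compared with a long avalanche, whereas a ladder of rhythms acts on every time scale that the avalanche passes through. Do power laws survive such a drive? If they do, do the exponents, Eq. (2) and the parabola survive with them?

Known results lie on either side of this problem. Let $W$ be the time integral of the modulation. If $W$ is bounded, as in Ref. [7], the exponents do not change. If $W$ is a random walk, the survival probability decays as $t^{-1/2}$ [10] and the size tail as $1/\log s$ [11]. If $W$ grows like a fractional Brownian motion of index $H\in[1/2,1)$, these laws become $t^{-(1-H)}$ and $(\log s)^{-(1-H)/H}$, up to factors of lower order [12,13]. In both random cases the power law of sizes is lost. A $1/f$ spectrum for $W$ is the borderline $H=0$, for which we know of no earlier results on branching processes.

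The closest earlier work concerns a particle diffusing in a Gaussian potential with logarithmic correlations. Its dynamical exponent varies continuously with the strength of the potential [14]. Castillo and Le Doussal showed, at a physical level of rigour, that in one dimension this exponent is a sum of two free energies and therefore freezes [15]. The exponent $z$ below is the counterpart of theirs. Rigorous results on such diffusions in two and more dimensions can be found in Refs. [16,17].

In this paper we determine $\alpha$, $\tau$ and $\gamma$ for a ladder of bounded, independent bands. We use Kendall's solution of the birth-death process [18], Molchan's device of averaging over the starting time [19], and size-biasing arguments from the theory of multiplicative cascades [20]. We define the model in Sec. II and give the exponents and the range of validity of Eq. (2) in Sec. III. The avalanche shape below freezing is treated in Sec. IV, and bounds for general stationary drives in Sec. V. Section VI contains a discussion.

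## II. Model

Let $N(t)$ be the number of particles, with $N(0)=1$. Each particle splits in two at the constant rate $q$ and disappears at the rate

$$
\epsilon(t)=q+W'(t),\qquad W(0)=0.\tag{3}
$$

We call $W$ the *drive*. Given the drive, the expected activity is $e^{-W(t)}$. The critical process of Ref. [7] corresponds to $W(t)\propto\cos(\nu t)-1$.

We describe one band by a stationary process $Y(t)$, $t\in\mathbb R$, with three properties.

1. Its paths are continuously differentiable, and $|Y|,|Y'|\le K$ for a constant $K$.
2. $\mathbb E[Y(0)]=0$, and $Y(0)$ is not identically zero.
3. Its restrictions to any two sets at distance at least $1$ are independent.

An example is a train of oscillatory bursts,

$$
Y(t)=A\sum_i\chi(t-t_i)\sin\big(\nu(t-t_i)+\varphi_i\big).
$$

Here $\chi$ is a smooth envelope supported in $[-1/8,1/8]$, the phases $\varphi_i$ are independent and uniform, and the $t_i$ are those points of a Poisson process that have no neighbour within distance $1/4$.

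Fix a frequency ratio $b>1$. Let $Y_0,Y_1,\dots$ be independent copies of $Y$, and let $U$ be independent of them and uniform on $(0,1]$. The *$1/f$ drive* is

$$
W(t)=\sum_{k=0}^\infty\big[Y_k(t/\ell_k)-Y_k(0)\big],\qquad \ell_k=b^{k+U}.\tag{4}
$$

The offset $U$ places the ladder at random on the frequency axis. We assume throughout that

$$
q\ge \frac{2Kb}{b-1},\tag{5}
$$

so that $q/2\le\epsilon(t)\le 3q/2$. Bands of any amplitude are allowed, provided that branching is fast enough compared with the fastest band.

If $Y$ has spectral density $\hat C$, then $W$ has the spectrum

$$
\mathbb E\Big[\sum_k\ell_k\hat C(\ell_k\omega)\Big]=\frac{1}{\omega\log b}\int_\omega^\infty\hat C(\omega')\,d\omega',
$$

which is proportional to $1/\omega$ as $\omega\to0$. The $1/f$ spectrum thus belongs to the logarithm of the expected activity, and not to the rate $\epsilon$.

The process is critical. Indeed $W(t)=O(\log t)$, so by Eq. (A2) adding a small constant $r$ to $\epsilon$ gives exponentially small survival if $r>0$ and a positive chance of surviving forever if $r<0$.

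Our observables are the duration, the size and the shape,

$$
T=\inf\{t:N(t)=0\},\qquad S=\int_0^TN(u)\,du,\qquad V(u,t)=\mathbb E[N(u)\mid T=t].
$$

The density of $T$ is $P_T$. Probabilities include the average over the drive, unless we condition on $W$. Conditioning on $T=t$ is defined for every $t$ by the densities in App. A. We write $F\asymp G$ if $F/G$ lies between two positive constants, which may depend on $q$, $b$ and the law of $Y$. The main text contains the statements, and the appendices contain the proofs.

## III. Exponents

### A. Free Energies

The exponents depend on the drive only through

$$
\psi(\beta)=\frac{\log\mathbb E[e^{\beta Y(0)}]}{\log b}.\tag{6}
$$

This function is smooth and strictly convex, with $\psi(0)=\psi'(0)=0$. Put $\phi_\pm(\beta)=(1+\psi(\pm\beta))/\beta$ and

$$
f_\pm=\min_{0<\beta\le1}\phi_\pm(\beta),\qquad f_*=\min_{1/2\le\beta\le1}\phi_+(\beta).\tag{7}
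$$

The numbers $f_\pm$ have the form of the free energy of a directed polymer on a tree [21]. With $J(\beta)=\beta\psi'(\beta)-\psi(\beta)$ we have $\phi_\pm'(\beta)=(J(\pm\beta)-1)/\beta^2$. Since $J(\pm\beta)$ increases strictly with $\beta>0$, the minimum $f_\pm$ is attained at a unique point $\beta_\pm$. This point is smaller than $1$ exactly when $J(\pm1)>1$, which is known as *freezing*. Finally, define

$$
z=f_++f_-,\qquad \gamma=1+\psi(-1)+f_*.\tag{8}
$$

Both $f_\pm$ exceed $1$, so $z>2$.

### B. Duration and Size

**Theorem 1.** *For the $1/f$ drive of Eqs. (4) and (5), the following hold as $t,s\to\infty$.*

*(a) $P_T(t)\asymp t^{-2}$, and $q\,\mathbb E[\min(T,t)]/\log t\to f_+$.*

*(b) $\mathbb P(S>s)=s^{-1/z+o(1)}$.*

*(c) For every $\eta>0$, $\ \mathbb P(t^{z-\eta}<S<t^{z+\eta}\mid T=t)\to1$.*

*(d) $\mathbb E[S\mid T=t]=t^{\gamma+o(1)}$.*

The proof is in App. C. All three power laws in Eq. (1) survive, with

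$$
\alpha=2,\qquad \tau=1+\frac1z<\frac32,\qquad \gamma>2 .
$$

An arbitrarily weak $1/f$ drive therefore changes the universality class, although the exponent of the durations gives no sign of it.

### C. Crackling-Noise Relation

By Theorem 1, $(\alpha-1)/(\tau-1)=z$ is the exponent of the *typical* size at a given duration. Equation (2), however, involves the *mean* size. We have $1+\psi(-1)\ge f_-$, with equality exactly when $\beta_-=1$. We also have $f_*\ge f_+$, with equality exactly when $\beta_+\ge1/2$. This proves the following.

**Corollary 2.** *For the $1/f$ drive, $\gamma\ge(\alpha-1)/(\tau-1)$. Equality holds if and only if $J(-1)\le1$ and $J(1/2)\le1$. If $Y(0)$ is symmetric, the condition is $J(1)\le1$.*

For the bursts of Sec. II, $J(1)$ increases from $0$ to $\infty$ with the amplitude $A$. Equation (2) thus holds up to a critical amplitude and fails above it.

The formulas simplify when the bands are weak and dense. Replace $Y$ by $\sigma\sqrt{\log b}\;Y$, where $\mathbb E[Y(0)^2]=1$, and let $b\downarrow1$. Then $\psi(\beta)\to\sigma^2\beta^2/2$, and the exponents converge to the following values.

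| Strength | $z=(\alpha-1)/(\tau-1)$ | $\gamma$ |
|---|---|---|
| $\sigma^2\le2$ | $2+\sigma^2$ | $2+\sigma^2$ |
| $2\le\sigma^2\le8$ | $2\sqrt2\,\sigma$ | $1+\sqrt2\,\sigma+\sigma^2/2$ |
| $\sigma^2\ge8$ | $2\sqrt2\,\sigma$ | $3+3\sigma^2/4$ |

The column for $z$ agrees with the dynamical exponent of Ref. [15]. For $\sigma^2>2$, the exponent $\gamma$ differs both from that value and from the annealed value $2+\sigma^2$ found there.

Equation (8) has a simple interpretation. A long avalanche tends to start at a peak of $W$, to grow in a trough and to die at a second peak. Its mean size benefits fully from an exceptionally deep trough, which gives the term $1+\psi(-1)$. It is limited by the lower of the two peaks, so exceptional peaks help only if they come in pairs. The cost of a pair is the origin of the constraint $\beta\ge1/2$, and of the second transition at $J(1/2)=1$.

## IV. Avalanche Shape

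### A. Shape at a Fixed Duration

Suppose that $J(1)<1$, that is, $\psi'(1)<1+\psi(1)$. Then $\gamma=2+\psi(1)+\psi(-1)$. Let $p$ be the largest number in $(0,1]$ with $\psi(1+p)-\psi(1)\le p(1+\psi(1))$, and put

$$
\theta=\gamma-2+p\,(1+\psi(1))-\psi(p).\tag{9}
$$

**Theorem 3.** *Consider the $1/f$ drive with $J(1)<1$.*

*(a) For every $\eta>0$ there is a constant $C_\eta$ such that, for each $x\in(0,1)$ and all sufficiently large $t$ (depending on $x$ and $\eta$),*

$$
C_\eta^{-1}[x(1-x)]^{\theta+\eta}\le\frac{V(xt,t)}{t^{\gamma-1}}\le C_\eta[x(1-x)]^{\theta-\eta}.\tag{10}
$$

*(b) If $\psi(2)-2\psi(1)<1$, then uniformly in $t\ge1$ and $0\le u<t$,*

$$
V(u,t)\asymp\Big(1+\frac{u(t-u)}{t}\Big)^{\gamma-1}.\tag{11}
$$

The proof is in App. D. The scaling form commonly fitted to avalanche shapes has edge exponent $\gamma-1$ [22]. Within the range of Theorem 3, this is correct exactly when $p=1$, that is, when $\psi(2)-2\psi(1)\le1$. Otherwise $\theta<\gamma-1$. In the limit of dense bands, $\theta=\min(1+\sigma^2,2)$ for $\sigma^2<2$.

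### B. Shape Averaged over Durations

Under a single rhythm, the simulations of Ref. [7] recover the parabola after averaging over durations. At criticality this average needs a cut-off, so consider $\int_0^{t_{\max}}P_T(t)V(xt,t)\,dt$ for large $t_{\max}$. Under the hypothesis of Theorem 3(b), it is comparable to

$$
1+t_{\max}^{\gamma-2}\,[x(1-x)]^{\gamma-1}.
$$

After normalising to unit area, every limit as $t_{\max}\to\infty$ is comparable to $[x(1-x)]^{\gamma-1}$. Since $\gamma>2$, it has zero slope at both ends and is not a parabola.

## V. General Stationary Drives

The direction in which the exponents can move does not depend on the spectrum.

**Proposition 4.** *Let $W'$ in Eq. (3) be any bounded, continuous, stationary process with mean zero and $\epsilon\ge0$. Then for all $t,\lambda>0$, the quantities $\mathbb E[\min(T,t)]$ and $1-\mathbb E[e^{-\lambda S}]$ are at least as large as without the drive. In particular, $\alpha\le2$ and $\tau\le3/2$ whenever these exponents exist.*

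The proof is in App. E.

## VI. Discussion and Conclusion

For the theory of branching processes, the $1/f$ drive fills the gap between bounded drives, which leave the exponents unchanged, and the usual random environments, which destroy the power law of sizes. It produces a continuous family of critical points with explicit exponents.

For neuronal avalanches, the model shows that a ladder of rhythms is compatible with criticality and with power laws, but not with universal values of $\tau$ and $\gamma$. It also shows that a violation of Eq. (2) does not rule out criticality. In this model the relation is restored at every amplitude by using the median size in place of the mean. On the other hand, Proposition 4 implies that no stationary modulation of the kind considered there can produce an asymptotic exponent $\tau>3/2$.

A real ladder is finite. By Eqs. (A4), (A6) and (B1), deleting all bands slower than a time $\ell$ changes $P_T(t)$, $V(u,t)$ and $\mathbb E[S\mid T=t]$ only by bounded factors for $1\le t\le\ell$. Our results for these quantities therefore describe avalanches shorter than the slowest rhythm.

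We have not determined the corrections hidden in the $o(1)$ terms, nor the shape for $J(1)\ge1$. The proofs are for binary branching, and we have made no comparison with recordings.

## Appendix A: The Process in a Fixed Drive

Below, $c$ and $C$ are positive constants that may change from line to line. Write

$$
Z(t_1,t_2)=\int_{t_1}^{t_2}e^{W(v)}dv,\qquad D(t_1,t_2)=e^{W(t_2)}+qZ(t_1,t_2).
$$

Kendall's solution [18] states that, for $0\le\xi<1$,

$$
1-\mathbb E[\xi^{N(u)}\mid N(t_0)=1,W]=\frac{e^{W(t_0)}}{e^{W(u)}/(1-\xi)+qZ(t_0,u)}.\tag{A1}
$$

Indeed, the right-hand side solves the backward equation $\partial_{t_0}y=W'(t_0)y+qy^2$ with $y=1-\xi$ at $t_0=u$. Setting $\xi=0$ and using $\partial_tD(t_0,t)=\epsilon(t)e^{W(t)}$ gives

$$
\mathbb P(N(t)>0\mid N(t_0)=1,W)=\frac{e^{W(t_0)}}{D(t_0,t)},\qquad P_T(t\mid W)=\frac{\epsilon(t)e^{W(0)+W(t)}}{D(0,t)^2}.\tag{A2}
$$

The first expression equals $-q^{-1}\partial_{t_0}\log D(t_0,t)$. When $W'$ is stationary, its mean is $\mathbb P(T>t-t_0)$. Integrating over $t_0\in[0,t]$, as in Ref. [19], and using $\mathbb E[W(t)]=0$, we obtain

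$$
q\,\mathbb E[\min(T,t)]=\mathbb E[\log D(0,t)].\tag{A3}
$$

Next let $0<u<t$. By Eq. (A1), $\mathbb P(N(u)=n\mid W)$ is proportional to $\rho_1^{n-1}$ for $n\ge1$, where $\rho_1=qZ(0,u)/D(0,u)$. Given $N(u)=n$, the probability of extinction by time $t$ is $\rho_2^n$, where $\rho_2=1-e^{W(u)}/D(u,t)$. Differentiating in $t$ shows that, given $W$ and $T=t$, the law of $N(u)$ is $n(1-\rho)^2\rho^{n-1}$ with $\rho=\rho_1\rho_2$. Its mean is

$$
\bar N(u)=\frac{1+\rho}{1-\rho}=1+\frac{2q\,Z(0,u)\int_u^t\epsilon(v) e^{W(v)}dv}{e^{W(u)}D(0,t)}.\tag{A4}
$$

Define

$$
\Gamma(t_1,t_2)=\frac{e^{W(t_1)+W(t_2)}}{Z(t_1,t_2)^2},\qquad
\Lambda(t_1,t_2)=\int_{t_1}^{t_2}e^{-W(u)}\frac{Z(t_1,u)Z(u,t_2)}{Z(t_1,t_2)}\,du.\tag{A5}
$$

Both are unchanged when a constant is added to $W$, and $\Lambda$ increases when the interval is enlarged. Under Eq. (5) we have $|W'|\le q/2$. For $t\ge1$ this gives $D(0,t)\asymp Z(0,t)$ and $\Lambda(0,t)\ge ct$, and hence

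$$
P_T(t\mid W)\asymp\Gamma(0,t),\qquad \bar S:=\mathbb E[S\mid T=t,W]\asymp\Lambda(0,t).\tag{A6}
$$

The size is rarely much smaller than $\bar S$. For $\delta>0$, the conditional probability of $N(u)\le\delta\bar N(u)$ is at most $(1-\rho)^2(\delta\bar N(u))^2\le4\delta^2$. By Markov's inequality, the times $u$ at which this happens carry half or more of $\bar S=\int_0^t\bar N$ with probability at most $8\delta^2$. Therefore

$$
\mathbb P(S<\delta\bar S/2\mid T=t,W)\le8\delta^2.\tag{A7}
$$

## Appendix B: Estimates on the Drive

In this appendix we condition on $U$. All bounds are uniform in $U$.

### 1. Splitting the bands

For $1\le l\le L$ put

$$
X_{l,L}(t)=\sum_{k:\ l<\ell_k\le L}Y_k(t/\ell_k),\qquad X_L=X_{1,L},
$$

and set $X_{l,L}=0$ for $l>L$. The sum has $\log_b(L/l)+O(1)$ terms. For $\beta$ in a bounded set it follows that

$$
|X_{l,L}|\le C\log\frac{2L}l,\qquad |X_{l,L}'|+|(W-X_l)'|\le \frac Cl,\qquad \mathbb E[e^{\beta X_{l,L}(t)}]\asymp\Big(\frac Ll\Big)^{\psi(\beta)}.\tag{B1}
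$$

The processes $X_l$ and $X_{l,L}$ are independent, and so are the restrictions of $X_L$ to sets at distance at least $L$. On an interval of length $O(L)$, the difference $W-X_L$ is constant up to a bounded error. In expressions such as (A5) we may therefore replace $W$ by $X_L$ at the cost of a bounded factor.

### 2. Tilted laws

Take at most five *marked times* $x_i$, not necessarily distinct, with bounded *charges* $e_i$ and cut-offs $l_i\ge1$. Let

$$
\mathcal N=\mathbb E\Big[\exp\sum_ie_iX_{l_i,L}(x_i)\Big],
$$

and let $\mathbb Q$ be the law with density $\mathcal N^{-1}\exp\sum_ie_iX_{l_i,L}(x_i)$. A cut-off equals $1$ unless we specify it.

In band $k$, link two marked times if they are less than $\ell_k$ apart, and call the connected components *clusters*. The charge of a cluster is the sum of $e_i$ over its members with $l_i<\ell_k$. Then

$$
\mathcal N\asymp\prod_{\ell_k\le L}\ \prod_{\text{clusters}}b^{\psi(\text{charge})}.\tag{B2}
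$$

To see this, note that different clusters are independent. Moving all members of each cluster to one of them changes the exponent by at most $C\sum_{i,j}(|x_i-x_j|/\ell_k)\mathbf 1\{|x_i-x_j|<\ell_k\}$, and the sum of these errors over $k$ is bounded.

From now on $\mathbb Q$ has at most four marked times. Let $e_{ik}$ be the charge of the cluster of $x_i$ in band $k$. The ratio of two instances of Eq. (B2) gives, for $|\delta|\le1$,

$$
\mathbb E_{\mathbb Q}[e^{\delta X_{d,L}(x_i)}]\asymp\prod_{d<\ell_k\le L}b^{\psi(e_{ik}+\delta)-\psi(e_{ik})}.\tag{B3}
$$

Let $I$ be an interval with $1\le|I|\le10L$, such that the marked time nearest to any point of $I$ lies in $I$. For $\beta,\delta\in(0,1]$ we claim that

$$
\mathbb E_{\mathbb Q}\Big[\Big(\int_Ie^{\beta X_L}\Big)^{\delta}\Big]\le C\sum_{x_i\in I}\ \sum_{d=1,2,4,\ldots\le|I|}d^{\,\delta(1+\psi(\beta))}\,\mathbb E_{\mathbb Q}[e^{\delta\beta X_{d,L}(x_i)}].\tag{B4}
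$$

Let $I_{i,d}$ consist of the points of $I$ whose nearest marked time is $x_i$, at a distance in $[d,2d)$. Distances below $1$ are included in $I_{i,1}$, which is harmless because $X_1=0$. On $I_{i,d}$ we have $X_L\le X_{\min(d,L)}+X_{d,L}(x_i)+C$. The restriction of $X_{\min(d,L)}$ to $I_{i,d}$ is independent of the values of all bands at the marked times. Under $\mathbb Q$ it therefore keeps its law and is independent of $X_{d,L}(x_i)$. Subadditivity of $y\mapsto y^\delta$, Jensen's inequality and Eq. (B1) now give Eq. (B4).

### 3. The partition function

Put $M_L=\int_0^Le^{X_L}$ and $M_L^-=\int_0^Le^{-X_L}$. The interval $[0,L]$ contains $\lfloor L/2l\rfloor$ intervals of length $l$ at mutual distance at least $l$. By the first bound in Eq. (B1), there is a constant $C_0$ such that for $1\le l\le L$ and $y>0$,

$$
\mathbb P\big(M_L<(l/2L)^{C_0}y\big)\le\mathbb P(M_l<y)^{\lfloor L/2l\rfloor}.\tag{B5}
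$$

**Lemma 5.** *Let $L\ge1$, and let $M_L'$ be an independent copy of $M_L$.*

*(i) $\mathbb E[M_L^\beta]\le CL^{1+\psi(\beta)}$ for $0<\beta\le1$.*

*(ii) $\mathbb P(M_L<L^{f_+-\eta})\le C_\eta/L$ for every $\eta>0$.*

*(iii) $\mathbb E[\min(M_L,M_L')]\ge L^{f_*-o(1)}$.*

*Parts (i) and (ii) also hold for $M_L^-$, with $\psi(-\beta)$ and $f_-$ in place of $\psi(\beta)$ and $f_+$.*

*Proof.* The last sentence follows on replacing $Y$ by $-Y$. For (i), cover $[0,L]$ by $\lceil L\rceil$ unit intervals. On each of them $X_L$ varies by a bounded amount, so subadditivity and Eq. (B1) give the claim.

Now fix $\beta\in[\beta_+,1]$ and put $\mu=\max\{1+\psi(\beta),\beta\psi'(\beta)\}$. We show that for every $\eta>0$ and all large $L$,

$$
\mathbb P(M_L\ge L^{\mu/\beta-\eta})\ge L^{1+\psi(\beta)-\mu-\eta}.\tag{B6}
$$

Let $G=\int_0^Le^{\beta X_L}$, and let $\bar{\mathbb Q}$ have density $G/\mathbb E[G]$. This law is the average over $x\in[0,L]$ of the laws $\mathbb Q_x$ with a single charge $\beta$ at $x$. By Eqs. (B3) and (B4),

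$$
\mathbb E_{\mathbb Q_x}[G^\delta]\le C\sum_dd^{\,\delta(1+\psi(\beta))}(L/d)^{\psi(\beta+\delta\beta)-\psi(\beta)}\le CL^{\delta\mu+C\delta^2}\log2L .
$$

Choosing $\delta$ small, we get $\bar{\mathbb Q}(G\le L^{\mu+\eta/2})\to1$.

We also have $\bar{\mathbb Q}(M_L\ge L^{\mu/\beta-\eta})\to1$. If $\mu=\beta\psi'(\beta)$, this follows from $M_L\ge ce^{X_L(x)}$ and the law of large numbers, because under $\mathbb Q_x$ the terms of $X_L(x)$ are independent and identically distributed with mean $\psi'(\beta)\log b$. Otherwise $\phi_+'(\beta)<0$, which together with $\beta\ge\beta_+$ forces $\beta=1$. Then $G=M_L$, and $\bar{\mathbb Q}(M_L<L^{\mu-\eta})\le L^{\mu-\eta}/\mathbb E[M_L]\to0$.

The intersection of the two events thus has $\bar{\mathbb Q}$-probability at least $1/2$ for large $L$. Its $\mathbb P$-probability is then at least $\frac12L^{-\mu-\eta/2}\,\mathbb E[G]$. This proves Eq. (B6).

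For $\beta=\beta_+$ we have $\mu=1+\psi(\beta)$, and Eq. (B6) reads $\mathbb P(M_L\ge L^{f_+-\eta})\ge L^{-\eta}$. Apply Eq. (B5) with $l=L^{1-2\eta}$ and $y=l^{f_+-\eta}$. For small $\eta$ and large $L$ it gives $\mathbb P(M_L<cL^{f_+-C\eta})\le\exp(-cL^\eta)$, which proves (ii).

If $\beta_+\ge1/2$, then $f_*=f_+$ and (iii) follows from (ii). If $\beta_+<1/2$, then $f_*=2+2\psi(1/2)$. In that case Eq. (B6) with $\beta=1/2$ gives

$$
\mathbb E[\min(M_L,M_L')]\ge L^{2\mu-\eta}\big(L^{1+\psi(1/2)-\mu-\eta}\big)^2=L^{f_*-3\eta}.\qquad\square
$$

### 4. The functional $\Lambda$

**Lemma 6.** *For $t\ge1$ and $\eta>0$:*

*(i) $\mathbb E[\Lambda(0,t)^{1/z}]\le Ct$.*

*(ii) $\mathbb P(\Lambda(0,t)<t^{z-\eta})\le C_\eta/t$.*

*(iii) $\mathbb E[\Lambda(0,t)]=t^{\gamma+o(1)}$ as $t\to\infty$.*

*Proof.* We have $\Lambda(0,t)\le CM_tM_t^-$. Since $\beta_\pm f_\pm=1+\psi(\pm\beta_\pm)\ge1$, Jensen's inequality and Lemma 5(i) at $\beta_\pm$ give $\mathbb E[M_t^{1/f_+}]\le Ct$ and $\mathbb E[(M_t^-)^{1/f_-}]\le Ct$. Hölder's inequality with exponents $z/f_+$ and $z/f_-$ proves (i).

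For $t\ge5$, divide $[0,t]$ into consecutive intervals $I_1,\dots,I_5$ of length $L=t/5$. Keeping only $u\in I_3$ in Eq. (A5), we find

$$
\Lambda(0,t)\ge c\int_{I_3}e^{-X_L}\ \min\Big(\int_{I_1}e^{X_L},\int_{I_5}e^{X_L}\Big).
$$

The three integrals are independent, with the laws of $M_L^-$, $M_L$ and $M_L$. Lemma 5(ii) gives (ii). Lemma 5(iii) and $\mathbb E[M_L^-]\asymp L^{1+\psi(-1)}$ give the lower bound in (iii).

For the upper bound, stationarity gives

$$
\mathbb E[\Lambda(0,t)]\le t\,\mathbb E\big[e^{-W(0)}\min(Z(-t,0),Z(0,t))\big].
$$

The minimum is subadditive in each argument. The last expectation is therefore at most a constant plus the sum, over $l,L\in\{1,2,4,\dots\}$ not exceeding $t$, of

$$
E_{l,L}=\mathbb E\big[e^{-W(0)}\min(Z(-2l,-l),Z(L,2L))\big].
$$

Suppose that $l\le L$; the other case is the same with the two sides exchanged. Let $\beta\in[1/2,1]$ attain $f_*$. Using $\min(y_1,y_2)\le y_1^{1-\beta}y_2^\beta$ and Eq. (B1), we obtain

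$$
E_{l,L}\le C\,\mathbb E\Big[e^{-X_l(0)}\,e^{-\beta X_{l,L}(0)}\Big(\int_{-2l}^{-l}e^{X_l}\Big)^{1-\beta}\Big(\int_L^{2L}e^{X_L}\Big)^{\beta}\Big].
$$

The four factors are independent. As $1-\beta\le\beta$, Jensen's inequality and Lemma 5(i) bound the means of the last two. Since also $\psi(-\beta)\le\psi(-1)$,

$$
E_{l,L}\le C\,l^{\psi(-1)}(L/l)^{\psi(-\beta)}\,l^{(1-\beta)f_*}L^{\beta f_*}\le Ct^{\gamma-1}.
$$

There are $O(\log^22t)$ terms, which completes (iii). $\square$

## Appendix C: Derivation of the Exponents

In this appendix, expectations include the average over $U$.

### 1. Dilations

**Lemma 7.** *Fix $a_0>1$. For $1\le a\le a_0$ there is a copy $\widetilde W$ of $W$ with $\sup_t|W(at)-\widetilde W(t)|\le C(a_0)$. Consequently $\Gamma(0,at)\asymp\widetilde\Gamma(0,t)$ and $\Lambda(0,at)\asymp\widetilde\Lambda(0,t)$, where the tilde refers to $\widetilde W$.*

*Proof.* The bands of $W(a\,\cdot)$ have time scales $\ell_k/a$. Those that exceed $1$ are $b^{j+U'}$ with $j\ge0$, where $U'\equiv U-\log_ba$ modulo $1$ is uniform on $(0,1]$. These bands form $\widetilde W$. At most $1+\log_ba$ bands remain, and each contributes at most $2K$. $\square$

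### 2. Duration

Let $F(t)=\mathbb E[\log Z(0,t)]$. By Eq. (A3), for $t\ge1$,

$$
q\int_0^t\mathbb P(T>t')\,dt'=F(t)+O(1).\tag{C1}
$$

We have $Z(0,t)\asymp e^{-X_t(0)}M_t$ and $\mathbb E[X_t(0)]=0$, so $F(t)=\mathbb E[\log M_t]+O(1)$. Jensen's inequality and Lemma 5(i) give $F(t)\le f_+\log t+C$. Lemma 5(ii) and the deterministic bound $M_t\ge ct^{-C}$ give $F(t)\ge(f_+-o(1))\log t$. This proves the second claim of Theorem 1(a).

For an integer $m\ge1$, write $W(b^mt)=\widetilde W(t)+\Xi(t)$, where $\Xi$ consists of the first $m$ bands. Then $|\Xi|\le2Km$, and $\Xi$ has mean zero given $U$ and $\widetilde W$. The functional $\log\int_0^te^{W}$ is convex in $W$, so Jensen's inequality yields the lower bound in

$$
m\log b\le F(b^mt)-F(t)\le m(\log b+2K).
$$

Fix $m$ large. Equation (C1) then gives $\int_t^{b^mt}\mathbb P(T>t')\,dt'\asymp1$. By monotonicity $\mathbb P(T>t)\asymp1/t$, and hence $\mathbb P(t<T\le a_0t)\asymp1/t$ for a large constant $a_0$. By Eq. (A6) and Lemma 7, $P_T$ varies by a bounded factor on $[t,a_0t]$. Thus $P_T(t)\asymp t^{-2}$ for $t\ge1$, which completes Theorem 1(a).

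### 3. Removing the conditioning

Conditioning on $T=t$ biases the drive strongly near the two ends of the avalanche. For monotone functions of $\Lambda$, however, the bias costs only a logarithm.

**Lemma 8.** *Let $t\ge1$ and $g\ge0$. Then*

$$
\mathbb E[g(\Lambda(0,t))\mid T=t]\le C\log(2t)\times
\begin{cases}\mathbb E[g(C\Lambda(0,3t))]&\text{if $g$ is non-decreasing,}\\[2pt] \mathbb E[g(\Lambda(0,t)/C)]&\text{if $g$ is non-increasing.}\end{cases}
$$

*Proof.* By Eq. (A6) and Theorem 1(a), the left-hand side is comparable to $t^2\,\mathbb E[\Gamma(0,t)g(\Lambda(0,t))]$. Let $t_1\in[-t,0]$ and $t_2\in[t,2t]$. Put $\Phi=g(C\Lambda(-t,2t))$ in the first case and $\Phi=g(\Lambda(0,t)/C)$ in the second. Lemma 7, stationarity and the inequalities $\Lambda(0,t)\le\Lambda(t_1,t_2)\le\Lambda(-t,2t)$ give

$$
\mathbb E[\Gamma(0,t)g(\Lambda(0,t))]\le C\,\mathbb E[\Gamma(t_1,t_2)\Phi].
$$

Integrate over $t_1$ and $t_2$. This produces the factor $t^2$ on the left. On the right, $\Phi$ does not depend on $t_1$ or $t_2$, and for every realisation of the drive

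$$
\int_{-t}^0\!\int_t^{2t}\Gamma(t_1,t_2)\,dt_2\,dt_1\le\int_{-t}^0\frac{e^{W(t_1)}}{Z(t_1,t)}\,dt_1=\log\frac{Z(-t,t)}{Z(0,t)}\le C\log2t .
$$

The last step holds because, by Eq. (B1), $W$ varies by at most $C\log 2t$ on $[-t,t]$. $\square$

### 4. Typical size and size distribution

Jensen's inequality, Eq. (A6), Lemma 8 and Lemma 6(i) give

$$
\mathbb E[S^{1/z}\mid T=t]\le Ct\log2t,\qquad t\ge1.\tag{C2}
$$

Hence $\mathbb P(S\ge t^{z+\eta}\mid T=t)\to0$. Lemma 8 and Lemma 6(ii) give $\mathbb P(\Lambda(0,t)<t^{z-\eta/2}\mid T=t)\to0$. Together with Eqs. (A6) and (A7), this yields $\mathbb P(S\le t^{z-\eta}\mid T=t)\to0$. This proves Theorem 1(c).

For the lower bound in (b), take $t=s^{1/(z-\eta)}$. By (a) and (c), $\mathbb P(S>s)\ge\frac12\mathbb P(t<T<2t)\ge c/t$ for large $s$. For the upper bound, take $t=s^{1/z}$. Durations $T\le1$ contribute a bounded amount to $\mathbb E[S^{1/z}]$, because $\mathbb E[N(u)]\le C$ for $u\le1$. By (a) and Eq. (C2),

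$$
\mathbb P(S>s)\le\mathbb P(T>t)+s^{-1/z}\,\mathbb E[S^{1/z};\,T\le t]\le Cs^{-1/z}\log^2s .
$$

This proves Theorem 1(b).

### 5. Mean size

Put $H(t)=\mathbb E[\Gamma(0,t)\Lambda(0,t)]$, so that $\mathbb E[S\mid T=t]\asymp t^2H(t)$ for $t\ge1$. Lemma 8 and Lemma 6(iii) give $H(t)\le t^{\gamma-2+o(1)}$. Also, $H$ is bounded on $(0,1]$.

The lower bound rests on the identity

$$
\Lambda(0,t)=2\iint_{0<t_1<t_2<t}\Gamma(t_1,t_2)\Lambda(t_1,t_2)\,dt_1\,dt_2.\tag{C3}
$$

To prove it, insert Eq. (A5) and fix $u$. Change variables to $y_1=Z(t_1,u)$ and $y_2=Z(u,t_2)$, and use

$$
\int_0^{Z_1}\!\!\int_0^{Z_2}\frac{2y_1y_2}{(y_1+y_2)^3}\,dy_2\,dy_1=\frac{Z_1Z_2}{Z_1+Z_2}.
$$

Taking expectations in Eq. (C3) and using Lemma 6(iii), we get $\int_0^tH\ge t^{\gamma-1-o(1)}$. Fix $\delta\in(0,1)$. By the upper bound on $H$, the range $[0,t^{1-\delta}]$ contributes a negligible part of this integral. So some $t'\in[t^{1-\delta},t]$ satisfies $H(t')\ge t^{\gamma-2-o(1)}$. Applying Lemma 7 with $a_0=2$ at most $1+\delta\log_2t$ times gives $H(t)\ge ct^{-C\delta}H(t')$, where $C$ does not depend on $\delta$. Letting $\delta\to0$ proves Theorem 1(d). $\square$

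## Appendix D: Derivation of the Avalanche Shape

Assume $J(1)<1$ and write $f=1+\psi(1)$. Call $\delta\in(0,1]$ *admissible* if

$$
\Delta_\delta:=\psi(1+\delta)-\psi(1)<\delta f .
$$

By strict convexity, every $\delta<p$ is admissible. The value $\delta=1$ is admissible exactly when $\psi(2)-2\psi(1)<1$. All expectations over the drive are estimated given $U$, uniformly in $U$.

### 1. Moments of the partition function

Convexity gives $\psi(e+\delta)-\psi(e)\le\Delta_\delta$ for $e\le1$. Suppose that all cluster charges of a tilted law $\mathbb Q$ are at most $1$, except in a bounded number of bands. For admissible $\delta$, Eqs. (B3) and (B4) then give

$$
\mathbb E_{\mathbb Q}\Big[\Big(\int_Ie^{X_L}\Big)^\delta\Big]\le C\sum_dd^{\,\delta f}(L/d)^{\Delta_\delta}\le C_\delta L^{\delta f}.\tag{D1}
$$

Apply this with a single unit charge and integrate over its position in $[0,L]$. The result is $\mathbb E[M_L^{1+\delta}]\le C_\delta L^{(1+\delta)f}$. Since $\mathbb E[M_L]\asymp L^f$, the Paley-Zygmund inequality gives $\mathbb P(M_L\ge cL^f)\ge c$ for all $L\ge1$.

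Equation (B5) with $l=L/n$ now yields $\mathbb P(M_L<cn^{-C}L^f)\le(1-c)^{\lfloor n/2\rfloor}$ for $1\le n\le L$. Moreover $M_L\ge cL^{-C}$ always holds. Therefore

$$
\mathbb E[(M_L/L^f)^{-2}]\le C.\tag{D2}
$$

### 2. Upper bound

By Eqs. (A4) and (A6) and Theorem 1(a), for $t\ge1$,

$$
V(u,t)-1\asymp t^2\,\mathbb E\Big[e^{W(0)-W(u)+W(t)}\frac{Z_1Z_2}{Z^3}\Big],\tag{D3}
$$

where $Z_1=Z(0,u)$, $Z_2=Z(u,t)$ and $Z=Z_1+Z_2$. Reversing time exchanges $u$ with $t-u$ on the right, and it preserves both $\psi$ and our assumptions on $Y$. We may thus take $x=u/t\le1/2$. For $u\le5$, Eq. (A4) gives $V\asymp1$ directly, so let $u\ge5$.

Put $L=t/10$ and replace $W$ by $X_L$ throughout Eq. (D3). Let $M=\int_{6L}^{7L}e^{X_L}$. Then $M\le Z_2$, $M$ has the law of $M_L$, and $M$ is independent of the bands of $X_L$ on $[0,u]\cup\{t\}$.

Let $\mathbb Q_0$ have the charges $1,-1,1$ at $0,u,t$. In the bands with $\ell_k>u$, the first two marked times form a cluster of charge zero. By Eq. (B2), the normalisation is $\mathcal N_0\asymp u^{\gamma-2}t^{f-1}$. For admissible $\delta$, Eqs. (B3) and (B4) give

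$$
\mathbb E_{\mathbb Q_0}[Z_1^\delta]\le C\sum_{d\le u}d^{\,\delta f}(u/d)^{\Delta_\delta}x^{-\psi(\delta)}\le C_\delta\,u^{\delta f}x^{-\psi(\delta)}.
$$

We have $Z_1Z_2/Z^3\le Z_1^\delta M^{-1-\delta}$. Using the independence of $M$ and Eq. (D2), we obtain

$$
V(u,t)-1\le C_\delta\,t^{\gamma-1}x^{\gamma-2+\delta f-\psi(\delta)}.
$$

Taking $\delta$ close to $p$ proves the upper bound in Eq. (10). Taking $\delta=1$ proves the upper bound in Eq. (11).

### 3. Lower bound

If $p=1$, put $\kappa=0$. If $p<1$, then $\psi(1+p)-\psi(1)=pf$, so that $\psi'(p)<f<\psi'(1+p)$, and we put

$$
\kappa=\frac{f-\psi'(p)}{\psi'(1+p)-f}.
$$

Let $l=ux^\kappa/5$ and suppose that $l\ge1$. This is automatic if $p=1$, and otherwise it holds for large $t$ at fixed $x$.

Let $\mathbb Q$ have the three charges of $\mathbb Q_0$, together with a charge $p$ at time $0$ with cut-off $l$. The cluster of $0$ then has charge $1$ for $\ell_k\le l$, charge $1+p$ for $l<\ell_k\le u$, and charge $p$ for $\ell_k>u$. By Eq. (B2), the normalisation is

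$$
\mathcal N\asymp\mathcal N_0\,(u/l)^{pf}x^{-\psi(p)}.
$$

Put $M'=\int_l^{2l}e^{X_l}$ and $m(d)=(d/t)^fe^{X_{d,L}(0)}$. We have $Z_1\ge ce^{X_{l,L}(0)}M'$ and $Z_2\ge M$. Substituting in Eq. (D3) and collecting powers gives

$$
V(u,t)\ge c\,t^{\gamma-1}x^{\theta}\;\mathbb E_{\mathbb Q}\Big[m(l)^{1-p}\,\frac{M'}{l^f}\,\frac{M}{t^f}\,\Big(\frac{t^f}{Z}\Big)^{3}\Big].\tag{D4}
$$

The laws of $M$ and $M'$ are not affected by the tilt. By Eq. (D2), both $M'/l^f$ and $M/t^f$ exceed a positive constant with $\mathbb Q$-probability at least $0.9$.

If $p=1$, all cluster charges are at most $1$ outside a bounded number of bands. Equation (D1) then shows that $Z\le Ct^f$ with $\mathbb Q$-probability at least $0.9$. The expectation in Eq. (D4) is thus bounded below. This proves the lower bound in Eq. (11), and the one in Eq. (10) for $p=1$.

Now let $p<1$. There are $O(\log(1/x))$ bands between $l$ and $L$. By Eq. (B3) and Taylor's theorem, there is a constant $C_1$ such that, for $l\le d\le t$ and $|\delta|\le1$,

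$$
\mathbb E_{\mathbb Q}[m(d)^\delta]\le Ce^{\delta h(d)}x^{-C_1\delta^2},\tag{D5}
$$

where

$$
h(d)=\begin{cases}(f-\psi'(p))\log(d/t),&u\le d\le t,\\ h(u)+(\psi'(1+p)-f)\log(u/d),&l\le d\le u.\end{cases}
$$

Our choice of $\kappa$ makes $h(l)=O(1)$. Hence $h\le C$ on $[l,t]$.

Take an admissible $\delta$, apply Eq. (B4) to $Z$ and divide by $t^{\delta f}$. The terms fall into three groups.

- The terms at the marked time $0$ are $\mathbb E_{\mathbb Q}[m(d)^\delta]$. For $d\ge l$ they are at most $Cx^{-C_1\delta^2}$. For $d<l$ this bound gains the factor $(d/l)^{\delta f-\Delta_\delta}$.
- The terms at $u$ obey the same bound for $d\ge u$. For $d<u$ they gain the factor $(d/u)^{\delta f-\Delta_\delta}$, since the charge in those bands is $-1$.
- The terms at $t$ have a bounded sum, as in Eq. (D1).

Therefore $\mathbb E_{\mathbb Q}[(Z/t^f)^\delta]\le C_\delta\, x^{-2C_1\delta^2}$. Equation (D5) also gives $\mathbb E_{\mathbb Q}[m(l)^{-\delta}]\le Cx^{-C_1\delta^2}$. By Markov's inequality, the bounds

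$$
Z\le C_\delta\, t^fx^{-2C_1\delta},\qquad m(l)\ge c_\delta\, x^{C_1\delta}
$$

hold together with $\mathbb Q$-probability at least $0.9$. The expectation in Eq. (D4) is thus at least $c_\delta\, x^{7C_1\delta}$. As $\delta$ can be arbitrarily small, this completes the proof of Theorem 3. $\square$

## Appendix E: Derivation of the Bounds for Stationary Drives

The ratio $D(0,t)/(1+qt)$ is the average of $e^W$ with respect to a fixed probability measure on $[0,t]$. Jensen's inequality, $\mathbb E[W]=0$ and Eq. (A3) give

$$
q\,\mathbb E[\min(T,t)]\ge\log(1+qt),
$$

with equality when there is no drive. In particular $\mathbb E[T]=\infty$, which excludes $\alpha>2$.

For an avalanche started at $t_0$, let $y(t_0)=1-\mathbb E[e^{-\lambda S}\mid W]$. Conditioning on the first event gives the backward equation

$$
y'=qy^2+(W'+\lambda)y-\lambda .
$$

The process $y$ is stationary. It is bounded away from zero, because $S$ is at least the waiting time for the first event. Divide the equation by $y$, integrate over a unit interval and take the mean. The terms $(\log y)'$ and $W'$ drop out, leaving

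$$
q\,\mathbb E[y]+\lambda=\lambda\,\mathbb E[1/y]\ge\lambda/\mathbb E[y].
$$

Hence $\mathbb E[y]$ is at least the positive root $y_0$ of $qy_0^2+\lambda y_0=\lambda$, which is the value without the drive. As $\lambda\to0$ we have $y_0\sim\sqrt{\lambda/q}$, whereas $\tau>3/2$ would imply $\mathbb E[y]=o(\sqrt\lambda)$. This proves Proposition 4. $\square$
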